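# The Optimal Latency of Adversarial Routing with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of adversarial routing with feedback of Chlebus, Cholvi and Kowalski. Packets follow prescribed paths, and each stall of a link reduces, within $\delta$ rounds, the traffic that may be injected for that link. Fix an injection rate $0<r<1$ and a bound $\tau\ge1$ on the number of consecutive stalls of a link, and let
$$\kappa=\left\lfloor \frac{\ln(1-r)}{\ln(\tau/(\tau+1))}\right\rfloor .$$
For paths of at most $d$ links, with $d$ sufficiently large, and burstiness $b\ge5$, the optimal worst-case latency over all networks is $\Theta(d+b)$ if $\kappa=0$ and $\Theta((d+b+\delta)\,d^{\kappa})$ otherwise. The upper bound is attained by a deterministic centralized online policy, and the lower bound holds even for offline schedules. We also give distributed policies with polynomial latency. If instead a stall is charged to every link that the stalled packet has yet to cross, as in the antitoken version of the model, then a centralized policy has latency $O(d\log(2m)+b+\delta)$ in networks with $m$ links, for all fixed $r<1$ and $\tau$.

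## 1 Introduction

We consider store-and-forward routing in networks whose links suffer transient failures and whose sources are subject to congestion control. Chlebus, Cholvi and Kowalski [7] modeled this situation in adversarial queuing. Their adversary injects packets and stalls transmissions, and pays for each stall, after a delay, with a reduced allowance of injections. They showed that Farthest-To-Go (FTG), Nearest-From-Source (NFS) and Shortest-In-System (SIS) remain universally stable.

Stability says little about how long a packet waits. These three policies can need exponentially large queues even when nothing fails [2]. Without failures, policies with polynomial latency are known [2, 3]. They spread packets over a later interval of time, and rely on each link having as much capacity then as it had when the packets were admitted. Feedback gives no such guarantee: it limits new traffic for a link that has slowed down, but the packets already on their way were admitted at the old rate. We determine what this mismatch costs.

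**Our contributions.** Suppose that no link is stalled in more than $\tau$ consecutive rounds. Let $d$ bound the length of paths, and let the network have $n$ nodes and $m$ links. Define
$$\alpha=\frac1{\tau+1},\qquad \rho_k=1-(1-\alpha)^k,\qquad \kappa=\max\{k\ge0:\rho_k\le r\}.$$
This is the same $\kappa$ as in the abstract. Throughout the paper, $0<r<1$ and $\tau\ge1$ are fixed, and hidden constants depend on them only.

Our main result (Corollary 1) concerns the model $\mathcal{DF}_\delta$ in which the stability theorems of [7] are stated. For $b\ge5$ and sufficiently large $d$, the optimal worst-case latency is $\Theta(d+b)$ if $\kappa=0$ and $\Theta((d+b+\delta)d^\kappa)$ otherwise. So polynomial latency is achievable at every rate, but its degree increases by one at each threshold $\rho_k$. For example, with $\tau=1$ and constant $b\ge5$ and $\delta$:

| injection rate | $(0,\frac12)$ | $[\frac12,\frac34)$ | $[\frac34,\frac78)$ | $[\frac78,\frac{15}{16})$ | $\cdots$ |
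|---|---|---|---|---|---|
| optimal latency | $\Theta(d)$ | $\Theta(d^2)$ | $\Theta(d^3)$ | $\Theta(d^4)$ | $\cdots$ |

The upper bound (Theorem 1) divides the traffic among $\kappa+1$ time scales. The policy is greedy, deterministic and centralized. It can be made distributed at the cost of a factor $O(nd)$, or of a logarithmic factor if it is randomized and may miss its bound with small probability (Theorem 2). The lower bound (Theorem 3) moves bottlenecks along an acyclic network at $\kappa$ different speeds. It holds for schedules that know the whole future.

The paper [7] also describes feedback by antitokens, which a stall sends to all links remaining on the packet's path. For this version we give a deterministic centralized policy with latency $O(d\log(2m)+b+\delta)$ (Theorem 4). Thus the growth of the degree is caused by keeping feedback local, and warning the downstream links removes it.

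**The related work.** Adversarial queuing originates in Borodin et al. [5] and Andrews et al. [2]. The latter paper gives a randomized policy with polynomial bounds for networks without failures. Andrews, Fernández, Goel and Zhang [3] obtained a deterministic distributed one by derandomizing separately for each initial link. We borrow the timetables with random offsets and the local derandomization from these papers.

For $r<\alpha$, such policies give polynomial latency despite stalls, by treating $\tau+1$ rounds as one. For $r\ge\alpha$, we know of no earlier polynomial bound for general networks in $\mathcal{DF}_\delta$, and of no superlinear lower bound that applies to all policies.

Borodin, Ostrovsky and Rabani [6] and Àlvarez et al. [1] showed that Longest-In-System (LIS) loses universal stability under changing capacities and under failures, respectively, while several other policies retain it. Koukopoulos et al. [10] report a delay bound for LIS on acyclic networks with changing capacities that is linear in the depth. Theorem 3 rules out such a bound in $\mathcal{DF}_\delta$ when $r>\alpha$. Lim, Jung and Andrews [12] proved stability of Max-Weight under adversarial link rates, with exponential queue bounds, in a model where the protocol chooses the routes.

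Our tools for static routing are variants of known ones. Lemma 1 is the rounding argument of Beck and Fiala [4]. Lemma 2 is a form of the theorem of Leighton, Maggs and Rao [11] that wastes little capacity (compare [15, Chapter 6]), and its proof follows Rothvoß [14].

## 2 The adversarial models with feedback

A network is a directed graph, possibly with parallel links. Time is divided into rounds $1,2,\dots$ Each packet is injected with a path of at most $d$ links, none of them repeated. In upper bounds we may therefore assume $d\le m$.

In each round, each link may attempt to transmit one packet from its queue, and the adversary may *stall* the attempt. No link is stalled in $\tau+1$ consecutive rounds. This is the parameter $\tau$ in the proof of [7, Lemma 3]. A packet that enters a queue in round $t$ can be transmitted from round $t+1$ on.

The *latency* of an execution is the supremum, over packets, of the time from injection to delivery. A policy is *greedy* if a link with a nonempty queue always makes an attempt. Policies may know the parameters of the adversary and the round number. The burstiness $b$ and the feedback delay $\delta$ are positive integers.

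For an interval of rounds $T$, let $I_e(T)$ be the number of packets injected in $T$ whose paths contain the link $e$. Let $c_e(T)$ be the number of rounds of $T$ in which $e$ is not stalled. Then $c_e(T)\ge\alpha|T|-1$, and $c_e(T)\ge\alpha|T|$ when $\tau+1$ divides $|T|$.

### 2.1 Feedback to the stalled link

In the model $\mathcal{DF}_\delta$ of [7, Section 3], each stall of $e$ produces a notification, which arrives between $0$ and $\delta$ rounds later. The first round, from its arrival on, that is not yet *reactive* for $e$ becomes reactive. If $s_e(T)$ is the number of reactive rounds in $T$, then the adversary must obey
$$I_e(T)\le r\,(|T|-s_e(T))+b \tag{1}$$
for all $e$ and $T$. By [7, Lemma 2], $e$ is stalled in at most $s_e(T)+\delta$ rounds of $T$. Hence
$$I_e(T)\le r|T|+b\qquad\text{and}\qquad I_e(T)\le r\,c_e(T)+b+\delta. \tag{2}$$
In particular, latency $\Lambda$ implies that all queues have size $O(\Lambda+b)$.

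### 2.2 Feedback to the remaining path

In the *antitoken model* of [7, Section 2.1], each link $e$ has a bucket. The bucket gains $r$ in each round, up to the capacity $b$. An injection takes one token from each bucket on its path, and these tokens must be available. When a packet is stalled, the bucket of every link that it has yet to cross, including the stalled link, loses $r$ within $\delta$ rounds. Buckets may become negative in this way.

We use one consequence. Let $T$ end with a round $t$ in which a packet needing $e$ is injected. Let $S$ count stalls of packets that have yet to cross $e$, occurring in $T$ no later than round $t-\delta-1$. The bucket holds at most $b$ before $T$ and at least $0$ just after the injection, so
$$I_e(T)+rS\le r|T|+b. \tag{3}$$

Sections 4 and 5 concern $\mathcal{DF}_\delta$, and Section 6 concerns the antitoken model.

## 3 Properties of timetables

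We use two standard facts. The first follows from Freedman's inequality [9]. Let random variables $X_i\in[0,u]$ be revealed in order, and let their conditional expectations $\pi_i$ always satisfy $\sum_i\pi_i\le\mu$. Then, for $0<\theta\le1$,
$$\Pr\Big[\sum_i(X_i-\pi_i)>\theta\mu\Big]\le \exp\big(-\theta^2\mu/(3u)\big). \tag{4}$$

The second is the Local Lemma [8]. If each of finitely many events has probability at most $p$ and is mutually independent of all but at most $D\ge1$ of the others, and $4pD\le1$, then with positive probability none of them occurs.

**Lemma 1.** *Suppose that each of finitely many items has a probability distribution on a finite set of options. A* counter *is a set of pairs (item, option), and each pair belongs to at most $d$ counters. Then one option can be chosen for each item so that the number of chosen pairs in every counter is at most its expectation plus $2d$.*

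**Proof.** Call a pair floating if its probability is strictly between $0$ and $1$, and suppose that $V>0$ pairs are floating. At most $V/2$ items have floating pairs. Fewer than $V/2$ counters contain more than $2d$ floating pairs. So some nonzero change of the floating probabilities preserves the sums of all items and of these counters. Move in this direction until one more pair stops floating, and repeat. The sum of a counter is constant until it has at most $2d$ floating pairs, and afterwards it increases by at most $2d$. $\square$

A *timetable with $M$ steps* assigns strictly increasing steps from $\{1,\dots,M\}$ to the successive hops of each packet. The *load* of a link in a step is the number of hops over that link assigned to the step.

**Lemma 2.** *For each $0<\eta<1$ there is $A_0$ with the following property. Let $\ell\ge A_0$ and $M\ge A_0d$. Consider a finite set of packets in which each link $e$ is needed by $N_e\le\ell M$ packets. Then there is a timetable with $M$ steps in which each link $e$ has load at most $N_e/M+\eta\ell$ in every step.*

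**Proof.** Let $L=\lfloor\log_4M\rfloor$ and $w=M-2d-2^{L+1}$. If $A_0$ is large, then $w\ge(1-\eta/4)M$.

Number the hops of each packet $0,1,\dots$ For each level $i=1,\dots,L$, cut its path into consecutive blocks of $4^i$ hops, and give each block a uniform variable in $\{0,\dots,2^i-1\}$. At level $L+1$ the whole path is one block, with a uniform variable in $\{0,\dots,w-1\}$. All variables are independent. Let $U_i(j)$ be the variable of the level-$i$ block containing hop $j$. Assign to this hop the step
$$1+j+\sum_{i=1}^{L}\Big(2^i\lfloor j/4^i\rfloor+U_i(j)\Big)+U_{L+1}(j).$$
Each bracket is nondecreasing in $j$, so the steps increase strictly. They are at most $2d+2^{L+1}+w=M$.

We fix the variables level by level, starting with level $L+1$. Let $f_i(e,t)$ be the expected load of $e$ in step $t$ once the levels above $i$ are fixed. Initially,
$$f_{L+1}(e,t)\le N_e/w\le N_e/M+\eta\ell/2.$$
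We show that level $i$ can be fixed so that $f_{i-1}(e,t)\le f_i(e,t)+\eta\ell/(4i^2)$ for all $e,t$. Since $\sum_i1/(4i^2)<1/2$, this proves the lemma. It also lets us assume inductively that $f_i\le2\ell$.

As a function of the level-$i$ variables, $f_{i-1}(e,t)$ is a sum of independent terms, one for each packet, with total expectation $f_i(e,t)$. Each term is at most $2^{1-i}$. This is trivial for $i=1$, and for $i>1$ it holds because the variable of level $i-1$ is still uniform. By (4) with $\mu=2\ell$ and $\theta=\eta/(8i^2)$, the required inequality fails for $(e,t)$ with probability at most
$$p_i=\exp\big(-\eta^2\ell\,2^i/(192\,i^4)\big).$$

Given the levels above $i$, the step of a hop depends on variables with at most $\prod_{l\le i}4^l\le4^{i^2}$ equally likely joint values. So a hop has at most $4^{i^2}$ possible steps, each of probability at least $4^{-i^2}$. It follows that at most $2\ell\,4^{i^2}$ packets can contribute to a pair $(e,t)$. Moreover, each level-$i$ variable affects at most $4^{i}\cdot4^{i^2}$ pairs. Each failure event therefore shares variables with at most $D_i=2\ell\,64^{i^2}$ others.

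Since $2^i/i^6$ is bounded below by a positive constant, $4p_iD_i\le1$ holds for all $i\ge1$ when $A_0$ is large. The Local Lemma gives the required values. $\square$

## 4 Latency of scheduling policies

Let $\beta=b$ if $\kappa=0$, and $\beta=b+\delta$ otherwise. Put
$$R=\rho_{\kappa+1}>r,\qquad \eta=\frac{\alpha}{5}\Big(1-\frac rR\Big),\qquad p_k=\frac{\alpha(1-\rho_k)}{R}\quad(0\le k\le\kappa).$$
Since $\rho_{k+1}-\rho_k=\alpha(1-\rho_k)$, we have $\sum_{i<k}p_i=\rho_k/R$ and $\sum_{k\le\kappa}p_k=1$. Also $p_kr+\eta\le1$.

Packets will be divided into classes $0,\dots,\kappa$ in the proportions $p_k$. Each class moves about $d$ times more slowly than the preceding one. From the viewpoint of a class, all faster classes follow the feedback almost instantly, so they leave it a fixed fraction of whatever capacity a link has.

### 4.1 Classes and windows

Let $A$ be a sufficiently large integer, depending only on $r$ and $\tau$, and let $M=Ad$. Let $g\ge1$ be a parameter. Define lengths $\ell_k$ and $F_k=M\ell_k$ as follows:

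- $\ell_0$ is the least multiple of $\tau+1$ that is at least $A(g+b/d)$;
- for $k\ge1$, $\ell_k$ is the least multiple of $F_{k-1}$ that is at least $A(F_{k-1}+\delta)$.

Then
$$F_0\ge A^2(gd+b),\qquad F_\kappa=O\big((gd+\beta)d^\kappa\big),\qquad 2F_{k-1}+b+\delta\le\eta\ell_k\quad(k\ge1). \tag{5}$$

For each $k$, partition time into *$k$-frames* of length $F_k$, and each $k$-frame into $M$ *$k$-windows* of length $\ell_k$. The packets of class $k$ injected in one $k$-frame receive a timetable with $M$ steps. These steps are the windows of the next $k$-frame. Thus every packet has a window for each link of its path.

Each link uses the following greedy rule.

> Among the queued packets whose window for this link contains the current round, attempt one of the smallest class. If there is no such packet, attempt any queued packet.

For a $k$-window $T$ with $k\ge1$, let $T^+$ consist of $T$ and the $2F_{k-1}$ rounds before it, as far as they exist. For a link $e$ and a $k$-window $T$, call the pair $(e,T)$ *balanced* if:

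- **(B1)** at most $(p_kr+2\eta)\ell_k$ packets of class $k$ have the window $T$ for $e$;
- **(B2)** if $k\ge1$, at most $(\rho_k/R)\,I_e(T^+)+\eta\ell_k$ packets of classes below $k$ are injected in $T^+$ with $e$ on their paths.

**Lemma 3.** *If a packet forms a balanced pair with its window on each link of its path, then it is delivered within $2F_\kappa$ rounds.*

**Proof.** It suffices to show that a packet of class $k$ that waits at $e$ when its window $T$ begins crosses $e$ during $T$. Suppose that it does not, and let $c=c_e(T)\ge\alpha\ell_k$. Then $e$ carries $c$ packets during $T$. Each has class at most $k$ and crosses during its own window.

Those of class $k$ have the window $T$. Those of smaller classes were injected in $T^+$. By (2) and (5), if $k\ge1$ then
$$I_e(T^+)\le rc+2F_{k-1}+b+\delta\le rc+\eta\ell_k.$$
Using (B1), (B2) and $\alpha\ell_k\le c$, we obtain for every $k\ge0$
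$$c\le \frac rR(1-\rho_k)\,\alpha\ell_k+\frac rR\,\rho_k\,c+4\eta\ell_k\le\frac rR\,c+4\eta\ell_k .$$
This contradicts $(1-r/R)\,c\ge(1-r/R)\,\alpha\ell_k=5\eta\ell_k$. $\square$

**Theorem 1.** *In $\mathcal{DF}_\delta$, there is a deterministic, greedy, centralized online policy with latency $O((d+\beta)d^\kappa)$ in every network.*

**Proof.** Take $g=1$. At the end of each $0$-frame, apply Lemma 1 to the packets injected in it. The options are the classes, with probabilities $p_k$, and there is a counter for each pair (link, class).

Each interval $T^+$ is a union of $0$-frames and has length at most $2\ell_k$. The total rounding error in (B2) is therefore at most $2d\kappa\cdot2\ell_k/F_0\le\eta\ell_k$. So (B2) holds.

Let $N_e$ be the number of class-$k$ packets injected in a given $k$-frame that need $e$. By (2) and (5),
$$N_e\le p_k(rF_k+b)+2dF_k/F_0\le(p_kr+\eta)F_k. \tag{6}$$
At the end of that frame, apply Lemma 2 with $\ell=\ell_k$. The resulting loads are at most $(p_kr+2\eta)\ell_k$, which is (B1). All pairs are balanced, and Lemma 3 and (5) complete the proof. $\square$

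### 4.2 Distributed policies

The rule used by links is already local, provided that packets carry their classes and windows. It remains to let each source choose them without communication. We use timetables in which a packet has an *offset* $U\in\{0,\dots,M-d\}$, and its $j$th hop, $1\le j\le d$, gets step $U+j$.

**Theorem 2.** *In $\mathcal{DF}_\delta$, in every network:*

*(a) There is a deterministic greedy distributed policy with latency $O((nd^2+\beta)d^\kappa)$.*

*(b) For each $0<\varphi<1$, there is a randomized greedy distributed policy with the following property. For each round $t$, with probability at least $1-\varphi$, all packets injected in round $t$ are delivered within $O((d+d\ln(m/\varphi)+\beta)d^\kappa)$ rounds. The adversary may see all past random choices.*

**Proof.** (a) Take $g=nd$. Each source assigns classes to its own packets as in Theorem 1. The error for a link, a class and a $0$-frame is now at most $2dn$. Since $F_0\ge A^2nd^2$, both (B2) and the bound $N_e\le(p_kr+\eta)F_k$ of (6) still hold.

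At the end of a $k$-frame, each source applies Lemma 1 to the class-$k$ packets injected at it in that frame. The options are the offsets, uniformly distributed, and the counters are the pairs (link, step). Every load is then at most
$$\frac{N_e}{M-d+1}+2dn\le \frac{N_e}{M}+\frac{\ell_k}{A-1}+\frac{2\ell_k}{A}\le(p_kr+2\eta)\ell_k .$$
So (B1) holds, and Lemma 3 applies.

(b) Take $g=1+\ln(m/\varphi)$. On injection, each packet independently draws class $k$ with probability $p_k$, and a uniform offset. Fix a link $e$ and a $k$-window $T$, and reveal the packets in the order of injection.

The conditional probabilities of being counted in (B1) always sum to at most
$$\frac{p_k(rF_k+b)}{M-d+1}\le(p_kr+\eta)\ell_k\le\ell_k.$$
Those for (B2) sum to $(\rho_k/R)I_e(T^+)$, which is always at most $2\ell_k$. By (4), the pair $(e,T)$ is unbalanced with probability at most $2\exp(-\eta^2\ell_0/6)$.

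The packets injected in round $t$ can use only pairs from a fixed set of size $(\kappa+1)mM\le(\kappa+1)Am^2$. Since $\ell_0\ge Ag$ and $A$ is large, all these pairs are balanced with probability at least $1-\varphi$. Apply Lemma 3. $\square$

## 5 A lower bound for all schedules

In this section $\kappa\ge1$, $b\ge5$, and $d$ is sufficiently large in terms of $r$ and $\tau$. We construct traffic in which every packet that is delivered in time must cross some link while that link is slow.

### 5.1 The network and the traffic

Let $h=\lfloor d/(\kappa+1)\rfloor$. Let $P$ be the largest multiple of $\tau+1$ not exceeding $\max\{h,(b-5)/2,\delta\}$, so that $P=\Theta(d+b+\delta)$. Fix one of the following cases that holds:
$$\text{(A)}\ \ P\le h,\qquad\text{(B)}\ \ 2P+5\le b,\qquad\text{(C)}\ \ P\le\delta .$$

**Lanes.** Let $n_k=(\tau+1)^k\tau^{\kappa-k}$ for $0\le k\le\kappa$, and let $N=n_\kappa$. Then $n_k-n_{k-1}=\alpha n_k$, and so
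$$\sum_{k=1}^{\kappa}\alpha n_k=N-n_0=\rho_\kappa N. \tag{7}$$
The traffic is divided into $N$ *lanes*. Lanes $1,\dots,n_0$ have level $0$, and lanes $n_{k-1}+1,\dots,n_k$ have level $k$. For each $k\ge1$, partition the lanes $1,\dots,n_k$ into groups of size $\tau+1$, and give one group to each lane of level $k$.

In cases (A) and (C), each lane injects $\lfloor rt\rfloor$ packets during rounds $1,\dots,t$, and we put $u=1$. In case (B) it injects $\lfloor rP\lfloor t/P\rfloor\rfloor$ packets, and we put $u=P+1$. In every case, the number of packets that a lane injects in an interval $T$ differs from $r|T|$ by at most $u$, and $b\ge2u+3$.

**The network.** The network is a line of *positions* $(k,j)$, for $0\le k\le\kappa$ and $1\le j\le h$, in lexicographic order. A position is a bundle of parallel links from one node of the line to the next. It contains three links for each lane: a *bypass*, an *even gate* and an *odd gate*. The positions with first coordinate $k$ form *segment* $k$. Every packet travels the whole line.

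**Failures.** Partition time into *$k$-epochs* of length $E_k=Ph^k$, for $0\le k\le\kappa$. For $k\ge1$, let $j_k(t)\in\{1,\dots,h\}$ be the index of the $(k-1)$-epoch containing $t$ within its $k$-epoch. A gate of segment $k$ is *current* if its parity equals that of the index of the present $k$-epoch.

In round $t$, for each $k\ge1$, the current gates of lanes $1,\dots,n_k$ at position $(k,j_k(t))$ are *slow*. A slow gate stalls every attempt made in a round not divisible by $\tau+1$. There are no other stalls. By (7), at most $\rho_\kappa NP$ packets cross slow gates in any $0$-epoch.

**Paths.** Consider a packet injected on lane $y$ in round $t$. It uses the bypasses of $y$, with the following exceptions for each $k\ge1$ such that $y\le n_k$. Here "current" refers to round $t$.

1. At the positions $(k,j)$ with $j>j_k(t)$, it uses the current gate of $y$.
2. If $y$ has level $k$, then at $(k,j_k(t))$ it uses the current gate of a lane in the group of $y$. Successive packets take the $\tau+1$ lanes of the group in cyclic order.

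In case (C), rule 2 for $k=1$ is replaced by the following: every lane $y\le n_1$ uses its own current gate at $(1,j_1(t))$. In that case notifications from segment $1$ are delayed by exactly $P$ rounds. All other notifications are immediate.

### 5.2 Admissibility and latency

**Lemma 4.** *Under every schedule, this traffic satisfies (1) with $2u+2$ in place of $b$.*

**Proof.** Define the *excess* of an interval $T$ at a link $e$ as $I_e(T)-r(|T|-s_e(T))$. Excess is additive over disjoint intervals. A bypass never stalls and serves a single lane, so its excess is at most $u$.

Consider a gate at position $(k,j)$ that is ever used. Its notification delay is constant, so its reactive rounds are its stalled rounds shifted by that delay. Its time divides into cycles. Each begins with a $k$-epoch in which the gate is current, and has three parts.

The first part consists of $j-1$ epochs of order $k-1$. In this part only the gate's own lane injects packets for it, and no round is reactive. Every subinterval has excess at most $u$.

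The second part is the $(k-1)$-epoch in which the gate is slow. In a subinterval $T$, at most $\alpha(r|T|+u)+1$ packets are injected for the gate, and at least $\alpha|T|-1$ rounds are not reactive. So the excess is at most $u+2$. The exception is segment $1$ in case (C). There the gate serves one whole lane, but no round of this part is reactive, so the excess is at most $u$.

The third part lasts until the end of the next $k$-epoch. Nothing is injected for the gate, so every subinterval has excess at most $0$. This part has at least $hP$ rounds, of which at most $P$ are reactive. Its total excess is thus at most $-r(h-1)P\le-(2u+2)$ for large $h$.

Consequently, every final portion of a cycle has excess at most $0$, and every interval within a cycle has excess at most $2u+2$. Nothing is injected for the gate before its first cycle. The lemma follows by additivity. $\square$

**Lemma 5.** *A packet that is injected and delivered in the same $\kappa$-epoch crosses some gate in a round in which that gate is slow.*

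**Proof.** Let the packet be injected in round $t$. To a gate at position $(k,j)$ on its path, associate as its *period* the $j$th $(k-1)$-epoch of the $k$-epoch containing $t$. The gate is slow throughout its period. By rules 1 and 2, the periods of successive gates on the path are consecutive intervals, and the last one ends with the $\kappa$-epoch.

We claim that the packet has not crossed its first gate when the first period begins. If rule 2 or its replacement applies to the packet, then the first period contains $t$, and the claim is clear.

Otherwise the lane has level $0$, and we are in case (A) or (B). The packet is still in segment $0$ at the end of its $0$-epoch. In case (A) this is because it has made fewer than $P\le h$ hops. In case (B) it was injected in the last round of that epoch. As the packet is delivered within the $\kappa$-epoch, its $0$-epoch is not the last one. So its path has a gate, and the first period begins right after its $0$-epoch. This proves the claim.

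The packet has crossed its last gate by the end of the last period. Take the first gate that it has crossed by the end of that gate's period. It had not crossed this gate when the period began, either by the claim or because it had not yet crossed the preceding gate. So it crossed the gate during the period. $\square$

**Theorem 3.** *Let $r\ge\alpha$, $b\ge5$ and $\delta\ge1$, and let $d$ be sufficiently large in terms of $r$ and $\tau$. There are an acyclic network and an adversary in $\mathcal{DF}_\delta$, with paths of at most $d$ links and with injections and failures fixed in advance, against which every schedule has latency $\Omega((d+b+\delta)d^\kappa)$. The network has $O(d)$ links if $r>\rho_\kappa$, and a number of links polynomial in $d+b+\delta$ if $r=\rho_\kappa$.*

**Proof.** We consider two cases.

*The case $r>\rho_\kappa$.* Use the construction above, which is admissible by Lemma 4. Suppose that a schedule has latency $\Lambda<E_\kappa$. The packets injected in the first $E_\kappa-\Lambda$ rounds are delivered in the first $\kappa$-epoch. By Lemma 5 each of them crosses a slow gate in that epoch, so
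$$N\big(r(E_\kappa-\Lambda)-u\big)\le\rho_\kappa NE_\kappa .$$
Therefore $r\Lambda\ge(r-\rho_\kappa)Ph^\kappa-u$. Since $u\le2P$ and $h$ is large, $\Lambda=\Omega(Ph^\kappa)$.

*The case $r=\rho_\kappa$.* The count above is now tight. We unroll the construction so that it can absorb a few additional packets. Write $E=E_{\kappa-1}$ and $H=h(NhE+N+2)$, and call the $(\kappa-1)$-epochs *stages*.

Extend segment $\kappa$ to $H+h$ positions, with one gate for each lane at each position. The gates at $(\kappa,j)$ are slow in stage $j$ only. For each $i\le H$, take a separate copy of segments $0,\dots,\kappa-1$ that ends at the first node of position $(\kappa,i)$. Its gates follow the earlier failure rule in stage $i$ and never fail at other times.

Packets are injected only in the first $H$ stages. Those of stage $i$ traverse the $i$th copy and then the positions $(\kappa,i),\dots,(\kappa,i+h-1)$. They follow the earlier rules, with $j_\kappa(t)=i$. In addition, inject one extra packet on lane $1$ in the last round of every $h$th stage up to stage $H$.

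Without the extra packets, the proof of Lemma 4 applies, each gate now having a single cycle. Each link is used by packets from at most $h$ consecutive stages, and hence by at most one extra packet. So every excess is at most $2u+3\le b$.

Suppose that the latency is at most $(h-1)E$. A packet of stage $i$ is then delivered by the end of stage $i+h-1$, which is the end of the period of its last gate. The proof of Lemma 5 shows that it crosses a slow gate. Counting all packets, and all crossings of slow gates in the $H+h$ stages, gives
$$rNHE-N+H/h\le\rho_\kappa N(H+h)E .$$
As $r=\rho_\kappa$, this implies $H/h\le NhE+N$, contrary to the choice of $H$. So the latency exceeds $(h-1)Ph^{\kappa-1}=\Omega(Ph^\kappa)$. $\square$

Parallel links are inessential here. One can subdivide every link, let the second half never fail, and halve $h$.

**Corollary 1.** *Let $b\ge5$, and let $d$ be sufficiently large in terms of $r$ and $\tau$. The least latency that can be guaranteed in all networks in $\mathcal{DF}_\delta$ is $\Theta(d+b)$ if $r<1/(\tau+1)$, and $\Theta((d+b+\delta)d^\kappa)$ otherwise. This holds both for deterministic centralized online policies and for offline schedules.*

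**Proof.** Combine Theorems 1 and 3. For $\kappa=0$, the lower bound follows by injecting $b$ packets at once on a path of $d$ links. $\square$

## 6 Latency with antitokens

In Section 5, stalling an old packet at one gate costs the adversary nothing at the later gates of its path. With antitokens it does, and a policy can exploit this. Our policy abandons about a fraction $r$ of the stalled packets for the rest of a frame. The antitokens make room for these packets downstream, and abandoning them relieves the stalled link.

Let $\eta$ now be the reciprocal of an integer, with $\eta\le\min\{r/2,\ \alpha(1-r)/11\}$. Let $A$ be a sufficiently large multiple of $1/\eta$, and let $M=Ad$. Let $\ell$ be the least multiple of $\tau+1$ that is at least $A(\ln(2m)+(b+\delta)/d)$, and let $W=M\ell$. Then $W=O(d\log(2m)+b+\delta)$ and
$$\ln\big(m(M+1)\big)\le\eta^2\ell,\qquad b\le\eta W,\qquad \ell+\delta+1\le\eta W. \tag{8}$$

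A *frame* consists of $M$ *regular* windows followed by $\eta M$ *reserve* windows, all of length $\ell$. A packet *needs* $e$ if it has yet to cross $e$. We will maintain the following.

> **Invariant.** At all times, each link is needed by at most $(r+6\eta)W$ packets in the system.

At the start of a frame, all packets present become *active*. Their remaining paths receive a timetable from Lemma 2, whose steps are the regular windows. By the invariant, the lemma applies and all loads are at most $(r+7\eta)\ell$.

In a regular window, a link attempts the active packets scheduled for it in that window, as long as any are waiting, and is otherwise idle. After each stall, the policy may *park* the stalled packet. A parked packet is inactive until the next frame. The reserve windows are described in the proof of Theorem 4. Until then it matters only that they move packets forward along their paths.

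**Lemma 6.** *The parking decisions can be made deterministically and online so that the following hold at all times in the regular part of a frame.*

*(a) For each link $e$, if packets needing $e$ have been stalled $S$ times in this part, then at most $rS+\eta\ell$ packets needing $e$ have been parked.*

*(b) If a link has been stalled $z$ times in a regular window, then at least $(r-2\eta)z-\eta\ell$ packets have been parked at it in that window.*

**Proof.** For each link $e$, let $X_e$ be the number of parked packets needing $e$, minus $rS$. For each link $f$ and regular window $T$, let $Y_{f,T}$ be $(r-2\eta)z$, minus the number of packets parked at $f$ in $T$. Put
$$\Phi=\sum_e\exp(\eta X_e)+\sum_{f,T}\exp(\eta Y_{f,T}).$$
At the start of the frame, $\Phi=m(M+1)$.

Process the stalls one at a time. Suppose that a stalled packet were parked with probability $r-\eta$. Each affected variable would change by some $Z$ with $|Z|\le1$ and $\mathbb E Z=-\eta$. Hence
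$$\mathbb E\exp(\eta Z)\le1+\eta\,\mathbb EZ+\eta^2=1.$$
So one of the two decisions does not increase $\Phi$, and the policy takes it. By (8), every variable stays at most $\eta^{-1}\ln(m(M+1))\le\eta\ell$. $\square$

**Lemma 7.** *If the invariant holds at the start of a frame, then every active packet scheduled for a link in a regular window crosses that link or is parked by the end of the window.*

**Proof.** Use induction on the windows. All active packets scheduled for the link are waiting there when the window begins. If one remains active there at the end, then the link made an attempt in all $\ell$ rounds. Of these, some number $z\le(1-\alpha)\ell$ were stalled. By Lemma 6(b), the number of packets that crossed or were parked is at least
$$\ell-z+(r-2\eta)z-\eta\ell\ \ge\ \big(r+\alpha(1-r)-3\eta\big)\ell\ >\ (r+7\eta)\ell .$$
This exceeds the load, a contradiction. $\square$

**Lemma 8.** *The invariant holds throughout the execution.*

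**Proof.** We use induction on time. The number $Q$ of packets needing $e$ grows only through injections. So consider $Q$ just after such an injection, in round $t$. Let $T$ run from the start of the current frame to $t$, and let $N_e$ be the number of packets needing $e$ at the start of that frame.

Let $\theta M$ be the number of regular windows of this frame that end by round $t-\delta-1$. Then $0\le\theta\le1$, and $|T|\le(\theta+\eta)W$ by (8). Let $S$ count the stalls, in these windows, of packets needing $e$.

At the end of these windows, at most $rS+\eta\ell$ parked packets need $e$. By Lemma 7, any active packet that needs $e$ is scheduled for $e$ in a later window. By Lemma 2, there are at most $(1-\theta)M(N_e/M+\eta\ell)$ such packets. Hence
$$Q\le(1-\theta)N_e+rS+I_e(T)+2\eta W. \tag{9}$$

By (3) and (8), $rS+I_e(T)\le\theta rW+2\eta W$. If $N_e\le rW$, then (9) gives $Q\le(r+4\eta)W$.

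Suppose that $N_e>rW$. Then there is a previous frame $T^-$. Let $S^-$ count the stalls, in its regular part, of packets needing $e$. Each of the $N_e$ packets was either parked or injected in $T^-$, by Lemma 7. So
$$N_e\le rS^-+\eta W+I_e(T^-).$$
The reserve part of $T^-$ has at least $\delta+1$ rounds. We may therefore count both $S^-$ and $S$ when applying (3) to $T^-\cup T$:
$$rS^-+I_e(T^-)+rS+I_e(T)\le(1+\theta)rW+3\eta W .$$
The last two inequalities give $rS+I_e(T)\le(1+\theta)rW+4\eta W-N_e$. Substituting in (9),
$$Q\le rW+\theta(rW-N_e)+6\eta W\le(r+6\eta)W. \qquad\square$$

**Theorem 4.** *In the antitoken model, for all fixed $0<r<1$ and $\tau\ge1$, there is a deterministic centralized online policy with latency $O(d\log(2m)+b+\delta)$ in every network. The policy is not greedy.*

**Proof.** The reserve windows are used for consecutive *sweeps*. At the start of a sweep, take all packets present. By Lemmas 8 and 2, their remaining paths have a timetable with $M$ steps and loads at most $(r+7\eta)\ell\le\ell$.

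Give each step $\tau+1$ successive reserve windows. In these windows, a link attempts those packets scheduled for it in this step that have not yet crossed it. By induction on the steps, all of them are waiting at the link. The windows allow at least $(\tau+1)\alpha\ell=\ell$ successful transmissions, so all of them cross. Progress made in the intervening regular windows only removes work from the sweep.

A sweep takes $(\tau+1)/\eta$ frames and delivers every packet present at its start. Each packet is thus delivered within $2(\tau+1)/\eta+1$ frames, which is $O(W)$ rounds. $\square$

**Corollary 2.** *Fix $r\ge1/(\tau+1)$, $b\ge5$ and $\delta\ge1$. For all sufficiently large $d$ there is a network in which, for paths of at most $d$ links, latency $O(d\log d)$ is achievable in the antitoken model, while every policy has worst-case latency $\Omega(d^{\kappa+1})$ in $\mathcal{DF}_\delta$. Here $\kappa\ge1$.*

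**Proof.** The networks of Theorem 3 have size polynomial in $d$. Apply Theorem 4 to them. $\square$

Proposition 1 of [7] describes the two models as equivalent. Its argument compares one bucket with one admissibility condition, and does not account for antitokens arriving from upstream links. Corollary 2 shows that the models, as defined, differ. The stability theorems of [7] are stated for $\mathcal{DF}_\delta$ and are not affected by this difference.

## 7 Conclusion

When feedback reaches only the stalled link and stalls have bounded duration, the optimal latency is polynomial in the path length. Its degree is $\kappa+1$, so it increases at each rate $1-(\tau/(\tau+1))^k$, and knowledge of the future does not reduce it. When feedback reaches the whole remaining path, a centralized policy achieves latency linear in the path length, up to a logarithm of the network size, at every fixed rate below $1$.

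We leave open whether a deterministic distributed policy can match Theorem 1, and whether the logarithm in Theorem 4 is necessary. We have not tried to remove the assumption $b\ge5$ from Theorem 3.
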